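# Learnability of Bounded-Width Probabilistic Automata via Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic deterministic automata of width two can already encode noisy parities. We prove that, at bounded width, parity is the only obstruction to learning them. If the transition graph excludes the mod-$p$ parity graphs of some fixed length as minors, the automaton is KL-PAC learnable in polynomial time. No distinguishability, mixing or rank assumption is needed. Conversely, a minor-closed class of bounded width with no such exclusion is exponentially hard for statistical queries, and is as hard as noisy parity over some prime field. In particular, under the noisy parity assumption, automata with transitions in a fixed transformation monoid are efficiently learnable exactly when the monoid is aperiodic. The proof shows that suffix distributions which are far apart in $L_1$ differ noticeably on a constant number of positions.

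## 1 Introduction

Which probabilistic automata can be learned efficiently from samples? This paper answers the question for levelled probabilistic deterministic finite automata (PDFA) of bounded width, when the class is specified by its transition graphs and is closed under a natural notion of minor.

Kearns et al. (1994) showed that learning PDFA is as hard as learning parity with noise. Their automata have only two states per level, so bounding the width does not help by itself. Positive results have therefore restricted the probabilities. Ron et al. (1995) and Clark and Thollard (2004) require the suffix distributions of different states to be $\mu$ apart in $L_\infty$. Balle et al. (2013) study the extent to which such algorithms must depend on $\mu$. Spectral methods require well-conditioned matrices (Mossel and Roch, 2005; Hsu et al., 2012). Liu and Moitra (2024) need no such conditions, but their learner makes conditional queries.

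Guttman et al. (2005) observed that state merging needs only an oracle that tells suffix distributions apart. They supplied an oracle for $L_2$ separation and asked for a characterization of the efficiently learnable PDFA. They also identified the difficult case: the parity automata are well separated in $L_1$, and generic $L_1$ testing is infeasible. The intermediate norms do not reach this case. A difference $F$ of two distributions satisfies $\|F\|_p^p\le 2\|F\|_\infty^{p-1}$, so for fixed $p>1$, separation in $L_p$ is polynomially equivalent to separation in $L_\infty$.

We show that an efficient $L_1$ oracle exists whenever a bounded-width graph contains no long parity graph as a minor. The oracle compares marginals on a constant number of positions, and it works for every assignment of probabilities to the graph. It yields a polynomial-time learner (Theorem 1) and a dichotomy (Theorem 2). The learnable classes include automata that emit uniform bits until the last symbol, whose early states are exponentially close in every $L_p$ with $p>1$.

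The closest earlier structural result that we know is due to Chen and Moitra (2019). They show that distant mixtures of a bounded number of binary product distributions differ in a moment of bounded order. This is the case of our setting in which every transition is the identity. Low-degree concentration is also known for read-once algebraic branching programs with invertible factors (Agrawal et al., 2015). Our transitions may be singular, and our bounds must survive sampling error.

Classifying programs by their monoids goes back to Barrington and Thérien (1988), and Gavaldà et al. (2006) pursued it for query learning. Programs over aperiodic monoids lie in $\mathrm{AC}^0$, so Linial et al. (1993) learn them in quasi-polynomial time under the uniform distribution. Polynomial time is known for read-once formulas under product distributions (Schapire, 1994). We obtain polynomial time for ordered read-once programs over any fixed aperiodic monoid, even when the distribution of each symbol depends on the unknown state.

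Section 2 fixes notation and Sect. 3 states the characterization. Section 4 presents the structural results, and Sect. 5 turns them into a learner. Complete proofs are in the appendices.

## 2 Notation

A *levelled graph* $G$ of length $T$ has nonempty finite state sets $Q_0,\dots,Q_T$, a finite alphabet $\Sigma$, and partial maps $\tau_t(\cdot,\sigma):Q_{t-1}\to Q_t$. Its *width* is $\max_t|Q_t|$. We write $(s,t]=\{s+1,\dots,t\}$. A word on $(s,t]$ induces a partial map $Q_s\to Q_t$.

An *automaton* $A$ consists of a distribution $\pi$ on $Q_0$ and nonnegative $Q_{t-1}\times Q_t$ matrices $A_t(\sigma)$ such that $\bar A_t=\sum_\sigma A_t(\sigma)$ is row-stochastic. For $I=(s,t]$, put

$$A_I(x)=A_{s+1}(x_{s+1})\cdots A_t(x_t),\qquad \bar A_I=\bar A_{s+1}\cdots\bar A_t .$$

We omit $I$ when it is clear. The automaton generates the distribution $P(x)=\pi A_{(0,T]}(x)\mathbf 1$.

The automaton *lies on* $G$ if $A_t(\sigma)[q,q']=0$ unless $\tau_t(q,\sigma)=q'$. If $\pi$ is also a point mass, it is a levelled PDFA. We allow any $\pi$.

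In proofs we sometimes *group* consecutive positions into one position with a product alphabet. For this purpose the alphabet may depend on the position.

For a row vector, $|a|$ is the $\ell_1$ norm. For a column vector, $|b|$ is the $\ell_\infty$ norm. For a matrix, $|M|$ is the largest $\ell_1$ norm of a row. These norms are submultiplicative, and at width at most $w$,

$$\sum_x|aA_I(x)|\le|a|,\qquad \sum_x|A_I(x)b|\le w|b|. \tag{1}$$

Both bounds remain true when some positions are summed out, that is, when $A_t(x_t)$ is replaced by $\bar A_t$.

We write $F=aA_Ib$ for the function $x\mapsto aA_I(x)b$. For $S\subseteq I$, the *marginal* $F_S$ is obtained by summing out the positions outside $S$. Define

$$N_k(F)=\sum_{S\subseteq I,\ |S|\le k}\|F_S\|_1 .$$

This sum has at most $(T+1)^k$ terms.

**Definition 1 (KL-PAC).** A class of automata is *efficiently KL-PAC learnable* if an algorithm, given $T$, $\Sigma$, $\varepsilon,\delta\in(0,1/2]$ and independent samples from a target $P$ in the class, runs in time $\mathrm{poly}(T,|\Sigma|,1/\varepsilon,1/\delta)$ and outputs an efficiently evaluable distribution $\widehat P$ such that $\mathrm{KL}(P\|\widehat P)\le\varepsilon$ with probability at least $1-\delta$.

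The learner is not given the target's graph. A *statistical query* of tolerance $\xi$ returns the expectation under $P$ of a chosen $[-1,1]$-valued function, to within $\xi$ (Kearns, 1998).

## 3 Characterization Theorem for Bounded Width

**Definition 2 (Minor).** Choose times $t_0<\dots<t_m$ in $G$, nonempty sets $R_j\subseteq Q_{t_j}$, and an alphabet $\Sigma'$. For each $j\ge1$ and $\sigma\in\Sigma'$, choose a word on $(t_{j-1},t_j]$ whose partial map sends $R_{j-1}$ into $R_j$. These maps define a levelled graph with levels $R_0,\dots,R_m$. Any graph obtained in this way, up to renaming states, is a *minor* of $G$.

**Definition 3 (Parity graph).** For a prime $p$, the graph $Z_{p,m}$ has length $m$, all levels and the alphabet equal to $\mathbb Z_p$, and $\tau_t(q,\sigma)=q+\sigma$. A graph is *$m$-parity-free* if there is no prime $p$ for which $Z_{p,m}$ is a minor of it.

The main result is the following.

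**Theorem 1.** *Fix $w$ and $m$. The automata lying on $m$-parity-free graphs of width at most $w$ are efficiently KL-PAC learnable. The learner outputs a levelled PDFA and uses only statistical queries of inverse-polynomial tolerance.*

The *noisy parity problem over $\mathbb Z_p$*, with constant noise rate $\eta\in(0,1)$, asks for an unknown $s\in\mathbb Z_p^m$ given independent pairs $(x,y)$. Here $x$ is uniform, and $y$ is $\langle s,x\rangle$ with probability $1-\eta$ and uniform otherwise.

**Theorem 2 (Dichotomy).** *Let $\mathcal G$ be a minor-closed class of levelled graphs of width at most $w$. Exactly one of the following holds.*

1. *For some $m$, every graph in $\mathcal G$ is $m$-parity-free. In this case the automata lying on graphs in $\mathcal G$ are efficiently KL-PAC learnable by statistical queries.*
2. *For some prime $p\le w$, the class contains every $Z_{p,m}$. In this case, learning its automata of length $m+1$ to a sufficiently small constant error, with success probability $1/2$ and $q$ statistical queries of tolerance $\xi$, requires*
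$$1+qp/\xi^2\ge p^m/2.$$
*Moreover, any efficient KL-PAC learner for the class solves noisy parity over $\mathbb Z_p$ in polynomial time, at every constant noise rate.*

The characterization is thus unconditional for statistical queries. For arbitrary algorithms it holds if noisy parity is hard over each fixed prime field. The lower bounds are standard arguments, given in Appendix D. The new content is Theorem 1.

## 4 Marginal Distinguishability

The difference between the uniform distributions on even and odd words vanishes when any one position is summed out. The following property rules out this behavior.

**Definition 4 (Erasure stability).** An automaton is *$(n,C)$-stable* if, for every interval $I$, every partition of $I$ into $n$ nonempty intervals $I_1,\dots,I_n$, and every $F=aA_Ib$,

$$\|F\|_1\le C\sum_{j=1}^n\|F_{I\setminus I_j}\|_1 .$$

Stability is preserved by restriction to an interval and by grouping.

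**Lemma 1.** *For all $w,m$ there are $n,C$ such that every automaton lying on an $m$-parity-free graph of width at most $w$ is $(n,C)$-stable.*

The proof, in Appendix B, uses the standard semigroup device of surrounding letters by words of low rank. In the absence of parity minors, this reduces the problem to signed mixtures of product distributions.

### 4.1 From One Erasure to Bounded-Order Marginals

Stability allows one block out of $n$ to be erased at constant cost. Direct iteration pays this cost again for each erasure. The next theorem erases all but a constant number of positions at only polynomial cost. It does not require determinism.

**Theorem 3.** *For all $w,n,C$ there are constants $k,c$ with the following property. Let $A$ be $(n,C)$-stable, of width at most $w$ and length $T$. For every $F=aA_Ib$ and $0<\theta\le1/2$,*

$$\|F\|_1\le\theta|a||b|+(T/\theta)^c\,N_k(F). \tag{2}$$

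The proof, in Appendix C, is an induction on the numerical rank of $\bar A_I$. On a stretch of constant rank, we follow the state vectors that low-order marginals cannot detect. Moving these vectors forward normally lowers the order up to which they are undetectable. Stability restores that order, except at times when a certain dimension increases. There are at most $w$ such times.

## 5 State Merging with a Marginal Oracle

For a probability vector $a$ on $Q_t$, let $P_a=aA_{(t,T]}\mathbf 1$ be its suffix distribution. A *$k$-cylinder* is an event that specifies the symbols in at most $k$ positions. Let $\phi(a)$ be the vector of all $k$-cylinder probabilities under $P_a$.

**Lemma 2 (Marginal oracle).** *In the setting of Theorem 3, let $0<\alpha\le1/2$ and*

$$\beta=\frac{\alpha}{2}\Big(\frac{\alpha}{4T}\Big)^{c}\big((T+1)|\Sigma|\big)^{-k}.$$

*If $\|\phi(a)-\phi(a')\|_\infty\le\beta$, then $\|P_a-P_{a'}\|_1\le\alpha$.*

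*Proof.* Apply (2) to $F=P_a-P_{a'}$ with $\theta=\alpha/4$. We have $|a-a'|\le2$ and $N_k(F)\le((T+1)|\Sigma|)^k\beta$. ∎

Comparing empirical cylinder probabilities is therefore a matching oracle, in the sense of Guttman et al. (2005), for $L_1$-separated states on a common level.

Separation itself can be dropped, because merging nodes with close suffix distributions does little harm. A merged node represents a distribution over at most $w$ target states, and a packing argument bounds the number of nodes. The use of PDFA states to approximate such distributions appears in Gavaldà et al. (2006).

**Lemma 3.** *For fixed $w,n,C$, Algorithm 1 efficiently KL-PAC learns the $(n,C)$-stable automata of width at most $w$. It outputs a levelled PDFA and uses only statistical queries of inverse-polynomial tolerance.*

The algorithm and its analysis are in Appendix A. Lemmas 1 and 3 together prove Theorem 1.

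### 5.1 Learning Aperiodic Automata Efficiently

Let $M$ be a monoid of maps on a finite set $Q$, containing the identity map. An *$M$-automaton* is one lying on a graph with all levels equal to $Q$ and all maps $\tau_t(\cdot,\sigma)$ in $M$.

The monoid is *aperiodic* if each $g\in M$ satisfies $g^N=g^{N+1}$ for some $N$. Equivalently, no element of $M$ permutes a subset of $Q$ nontrivially. The order-preserving maps on a linearly ordered set are an example.

**Corollary 1.** *If $M$ is aperiodic, the $M$-automata are efficiently KL-PAC learnable. Otherwise both lower bounds of Theorem 2 hold for them, for some prime $p\le|Q|$.*

*Proof.* Suppose a graph with maps in $M$ has a minor $Z_{p,m}$ with $m=2^{|Q|}$. Two of the sets $R_0,\dots,R_m$ coincide. The words between them induce $p$ different permutations of that set, so $M$ is not aperiodic. Theorem 1 now gives the first statement.

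If $M$ is not aperiodic, some $g\in M$ has a cycle of prime length $p$. The maps $g^0,\dots,g^{p-1}$ realize the hard automata of Appendix D on this cycle. ∎

**Corollary 2.** *Fix aperiodic monoids $M$ and $M'$. Let $x$ be generated by an unknown $M$-automaton. An unknown branching program with maps in $M'$ reads $x$ once from left to right, and its final state determines the distribution of a binary label $y$. A predictor with error within $\varepsilon$ of the Bayes error can be learned in polynomial time.*

*Proof.* The pair $(x,y)$ is generated by an $(M\times M')$-automaton, and $M\times M'$ is aperiodic. Learn $\widehat P$ and predict $\arg\max_y\widehat P(x,y)$. The excess error is at most $\|P-\widehat P\|_1$, which Pinsker's inequality controls. ∎

For example, constant-width ordered read-once programs with order-preserving transitions are learnable, with label noise, under every product distribution and every Markov chain over a fixed alphabet.

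## 6 Discussion and Conclusion

For minor-closed classes of bounded width, the construction of Kearns et al. (1994) and its analogues modulo other primes account for all the hardness of learning. Once they are excluded, one simple test provides an $L_1$ oracle for state merging.

The exponents in our proof are large, and some dependence on the width is necessary. An order-preserving graph of width $w$ can count the ones in any $w-1$ chosen positions, and so can generate noisy parities of that size. The argument of Appendix D then gives

$$1+2q/\xi^2\ge\tfrac12\tbinom{T-1}{w-1}.$$

Order-preserving graphs are $1$-parity-free, since there is at most one order-preserving bijection between two finite ordered sets. Hence the statistical query exponent must grow at least linearly in $w$, and the width bound cannot be removed from Theorem 2.

We leave open the correct growth of the exponent, and whether a PDFA target can always be learned by a hypothesis of the same width.

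## A Pseudocode for the State Merging Algorithm and Proof of Lemma 3

We identify a hypothesis node $v$ with the set of prefixes routed to it. The *candidate* $v\sigma$ is the set of their extensions by $\sigma$. Given a set $E$ of length-$t$ prefixes with $P(E)>0$, the target state has some conditional distribution $a_E$. The conditional suffix distribution is then $P_E=P_{a_E}$.

Set $\alpha=(\varepsilon/(10T|\Sigma|))^3$, take $\beta$ from Lemma 2, and put

$$W=(1+16/\beta)^w,\qquad \lambda=\frac{\alpha}{6W|\Sigma|},\qquad \xi=\frac{\lambda\beta}{100|\Sigma|}.$$

Probabilities are estimated to within $\xi$, and conditional probabilities by ratios of such estimates.

**Algorithm 1.** State merging with a marginal oracle

```
V_0 := { the node containing the empty prefix }
On each later level, create a ground node that emits uniformly
  and moves to the next ground node.
for t = 1,...,T do
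    V_t := empty set
    for each v in V_(t-1) and each symbol σ do
        if the estimate of P(vσ) is below 2λ then
            route vσ to the ground node
        else
            estimate the vector φ(a_vσ)
            if it is within β/4, in the maximum norm, of the
               vector stored at some node of V_t then
                route vσ to one such node
            else
                add a node to V_t, store the estimated vector
                  there, and route vσ to it
    for each v in V_(t-1) do
        choose a distribution γ with every γ(σ) within α/|Σ|
          of the estimate of P(vσ)/P(v)
        let v emit σ with probability (1-α)γ(σ) + α/|Σ|
```

*Estimation.* A candidate sent to ground has probability below $3\lambda$. Every other candidate, and hence every node of $V_t$, has probability at least $\lambda$. All conditional estimates therefore have error at most $4\xi/\lambda$, which is below both $\beta/16$ and $\alpha/|\Sigma|$.

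In particular, a suitable $\gamma$ exists. The emission distribution of $v$ is within $4\alpha$ in $L_1$ of the true conditional distribution of the next symbol.

*Size.* The candidates that created two different nodes of $V_t$ have true vectors $\phi$ more than $\beta/8$ apart. By (1), their state distributions are more than $\beta/8$ apart in $\ell_1$. Comparing volumes of $\ell_1$ balls gives $|V_t|\le W$.

The running time and the number of queries are therefore polynomial. By Hoeffding's inequality, polynomially many fresh samples answer all queries with probability at least $1-\delta$.

*Accuracy.* Two candidates routed to the same $v'\in V_t$ have true vectors $\phi$ within $\beta/2+\beta/8\le\beta$. By Lemma 2, their suffix distributions are within $\alpha$. Since $P_{v'}$ is a convex combination of these suffix distributions, $\|P_{v\sigma}-P_{v'}\|_1\le\alpha$ whenever $v\sigma$ is routed to $v'$.

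Let $\widehat P_v$ be the suffix distribution of the hypothesis at $v$, and put

$$e_t=\sum_{v\in V_t}P(v)\,\|P_v-\widehat P_v\|_1 .$$

Split off the first suffix symbol. Candidates sent to ground have total probability at most $3\lambda W|\Sigma|$, and those routed to $v'$ have total probability $P(v')$. Hence

$$e_{t-1}\le4\alpha+6\lambda W|\Sigma|+\alpha+e_t=6\alpha+e_t .$$

Since $e_T=0$, we obtain $\|P-\widehat P\|_1\le6\alpha T$.

Finally, $\widehat P(x)\ge(\alpha/|\Sigma|)^T$ for every $x$. For $0<v<u\le1$,

$$u\ln(u/v)=(u-v)\ln(u/v)+v\ln(u/v)\le(u-v)\big(\ln(1/v)+1\big).$$

Summing over the words with $P(x)>\widehat P(x)$ gives

$$\mathrm{KL}(P\|\widehat P)\le6\alpha T\big(1+T\ln(|\Sigma|/\alpha)\big)\le\varepsilon .\qquad∎$$

## B Proof of Lemma 1

Write $F_{-j}$ for $F$ with coordinate $j$ summed out, and let $\partial F=\sum_j\|F_{-j}\|_1$.

**Lemma 4.** *If $F(y_1,\dots,y_r)$ is a real linear combination of at most $r$ products $\prod_jf_j(y_j)$ of nonnegative functions, then $\|F\|_1\le2^r\,\partial F$.*

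*Proof.* After normalizing, and adding terms with zero coefficient if necessary, write

$$F=\sum_{i=1}^rc_i\prod_{j=1}^rp_{ij}(y_j),$$

where each $p_{ij}$ is a distribution. Let $E_i$ be the operator that sums out $y_i$ and multiplies the result by $p_{ii}(y_i)$. These operators commute and do not increase the $L_1$ norm.

The operator $1-E_i$ annihilates the $i$-th term, so $\prod_i(1-E_i)F=0$. Expanding expresses $F$ as a signed sum of the functions $\prod_{i\in B}E_iF$ with $B\ne\emptyset$. Each has norm at most $\|E_iF\|_1=\|F_{-i}\|_1$, for any $i\in B$. ∎

A *twisted chain of length $h$* consists of times $t_0<\dots<t_h$, sets $R_j\subseteq Q_{t_j}$, and, for each $j\ge1$, two words on $(t_{j-1},t_j]$ that induce different bijections $R_{j-1}\to R_j$.

**Lemma 5.** *An $m$-parity-free graph of width at most $w$ has no twisted chain of length $h=m(w!)^2$.*

*Proof.* Given such a chain, identify all the $R_j$ using the first word of each link. The second words then induce nonidentity permutations. One permutation $g$ occurs at least $m\cdot w!$ times.

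Cut the chain into $m$ stretches, each with at least $w!$ occurrences of $g$. On each stretch every power of $g$ is induced by a word: use the second word at the required number of occurrences, and the first word elsewhere. Some power $g'$ of $g$ has prime order $p$. An orbit of $g'$ of size $p$, together with the words for the powers of $g'$, gives a minor $Z_{p,m}$. ∎

Fix this $h$. Restriction and grouping cannot create a twisted chain. The *rank* of a word is the size of the image of its partial map. We prove the following for $r=w+1,w,\dots,1$.

**Claim.** *There are $n_r,C_r$, depending only on $w,h$, such that the following holds. If $A$ has length $n_r$ and lies on a graph of width at most $w$ with no twisted chain of length $h$, then every $F=aA_{(0,n_r]}b$ satisfies*

$$\|F\|_1\le C_r\big(\partial F+\|F\,\mathbf 1[\mathrm{rank}<r]\|_1\big). \tag{3}$$

The case $r=1$ proves Lemma 1. Indeed, group each $I_j$ into one position, and note that $F$ vanishes on words of rank zero.

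*Proof of the claim.* For $r=w+1$, take $n_r=C_r=1$. Now assume the claim for $r+1$. Put $\ell=h+r$ and $n_r=(\ell+1)n_{r+1}+\ell$. Write a word as

$$x=u_0\,y_1\,u_1\cdots y_\ell\,u_\ell,$$

where each $u_j$ has length $n_{r+1}$ and each $y_j$ is one symbol.

*Step 1: reducing the ranks of the $u_j$.* Let $\mathcal E_j$ be the set of words in which $u_0,\dots,u_j$ all have rank at most $r$. Let $\mathcal E_{-1}$ be the set of all words.

Fix all symbols outside $u_j$, consistently with $\mathcal E_{j-1}$. The resulting function has the form $a'A(u_j)b'$, so the induction hypothesis applies to it. Summing over the fixed symbols gives

$$\|F\mathbf 1_{\mathcal E_{j-1}}\|_1\le C_{r+1}\big(\partial F+\|F\mathbf 1_{\mathcal E_j}\|_1\big).$$

It therefore suffices to bound $\|F\mathbf 1_{\mathcal E_\ell}\|_1$ by a constant times the bracket in (3).

*Step 2: obtaining a mixture of products.* Fix $u=(u_0,\dots,u_\ell)$, with each $u_j$ of rank at most $r$. Every completion $x$ then has rank at most $r$. Put

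$$F^u(y)=F(x),\qquad H^u(y)=F(x)\,\mathbf 1[\mathrm{rank}(x)=r].$$

Suppose $H^u\neq0$. Then the image $R_j$ of each $u_j$ has size $r$. A completion has rank $r$ exactly when, for every $j\geq1$, the word $y_ju_j$ maps $R_{j-1}$ bijectively onto $R_j$. Call such a symbol $y_j$ *admissible*.

Call the index $j$ *twisted* if two admissible symbols induce different bijections. Fewer than $h$ indices are twisted, since otherwise fixing admissible symbols at the remaining indices would give a twisted chain of length $h$.

Choose a set $B$ of $r$ untwisted indices, and fix the symbols $y_j$ for $j\notin B$. If a fixed symbol is inadmissible, the restriction of $H^u$ is zero. Otherwise each $q_0\in R_0$ follows the same trajectory $q_1\in R_1,\dots,q_\ell\in R_\ell$ under all admissible choices of the free symbols. The restriction then equals

$$\sum_{q_0\in R_0}(aA(u_0))[q_0]\;b[q_\ell]\prod_{j=1}^{\ell}A(y_ju_j)[q_{j-1},q_j]\;\mathbf 1[y_j\text{ admissible}].$$

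Lemma 4 applies to this function of the $r$ free symbols. Summing over the fixed symbols gives

$$\|H^u\|_1\le2^r\sum_{j\in B}\|H^u_{-j}\|_1 .$$

Also $\|H^u_{-j}\|_1\le\|F^u_{-j}\|_1+\|F^u-H^u\|_1$. Therefore

$$\|F^u\|_1\le2^r\,\partial F^u+(r2^r+1)\,\|F^u-H^u\|_1 .$$

This inequality is also true when $H^u=0$. Now sum over $u$. The terms $\partial F^u$ total at most $\partial F$, and the terms $\|F^u-H^u\|_1$ total at most $\|F\,\mathbf 1[\mathrm{rank}<r]\|_1$. This proves (3). ∎

## C Proof of Theorem 3

In this appendix all constants, including those hidden by $\lesssim$ and $O(\cdot)$, depend only on $w,n,C$. Since $T/\theta\ge T+1\ge2$, constants can be absorbed into powers of $T/\theta$.

Let $\mathrm{sv}_d(M)$ be the $d$-th largest singular value of $M$, taken to be zero if $d$ exceeds a dimension of $M$. Put $K=(2w+2)n$.

### C.1 Stretches of Constant Numerical Rank

**Lemma 6.** *There is a constant $c'\geq1$ with the following property. Let $1\le d\le w$, $0<\theta\le1/2$ and $\zeta=(\theta/T)^{c'}$. Let $A$ be $(n,C)$-stable, of width at most $w$ and length $L\le T$. Suppose that*

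$$\mathrm{sv}_d(\bar A_{(0,L]})\ge\theta\qquad\text{and}\qquad \mathrm{sv}_{d+1}(\bar A_t)\le\zeta\quad(1\le t<L).$$

*Then every $F=aA_{(0,L]}b$ satisfies*

$$\|F\|_1\le\tfrac\theta2|a||b|+(T/\theta)^{c'}N_K(F).$$

*Proof.* Normalize so that $|a|=|b|=1$. Let $\rho=(\theta/T)^{c_0}$, where $c_0$ is a sufficiently large constant. For $0\le i\le2w+2$, put

$$K_i=(2w+2-i)n,\qquad \kappa_i=\rho^{\,2w+3-i}.$$

Choose $c'$ sufficiently large in terms of $c_0$. In particular, we require $(T+1)^K\zeta\le\kappa_0$.

*Step 1: common coordinates.* The singular value decomposition gives matrices $X,Y$ with

$$X\bar A_{(0,L]}Y=\mathrm{Id}_d,\qquad |X|\lesssim1,\qquad |Y|\lesssim1/\theta .$$

Put $X_t=X\bar A_{(0,t]}$ and $Y_t=\bar A_{(t,L]}Y$. These satisfy the same norm bounds, and $X_{t-1}\bar A_tY_t=\mathrm{Id}_d$. We claim that

$$|\bar A_t-Y_{t-1}X_t|\lesssim\zeta/\theta^2\qquad(1\le t<L). \tag{4}$$

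Choose $B$ of rank at most $d$ with $|\bar A_t-B|\lesssim\zeta$. Then $\Gamma=X_{t-1}BY_t$ equals $\mathrm{Id}_d+O(\zeta/\theta)$, and so is invertible. Factor $B=B_1B_2$ through $\mathbb R^d$. The square matrices $X_{t-1}B_1$ and $B_2Y_t$ have product $\Gamma$, so both are invertible. Hence

$$B=BY_t\Gamma^{-1}X_{t-1}B=\bar A_tY_tX_{t-1}\bar A_t+O(\zeta/\theta^2).$$

The first term on the right is $Y_{t-1}X_t$, which proves (4).

*Step 2: measuring detectability.* For row vectors $z$ on $Q_t$, define the seminorm

$$\nu_{t,i}(z)=N_{K_i}(zA_{(t,L]}b).$$

It is nonincreasing in $i$ and is at most $(T+1)^K|z|$. Also $\nu_{L,i}(z)=|zb|$. We have

$$\nu_{t',i}(z\bar A_{(t,t']})\le\nu_{t,i}(z)\qquad(t\le t'), \tag{5}$$

$$\sum_x\nu_{t',i+1}\big(zA_{(t,t']}(x)\big)\le\nu_{t,i}(z)\qquad(0\le t'-t\le n). \tag{6}$$

For (5), each marginal on the left also occurs on the right. For (6), match a set $S$ on the left with $S\cup(t,t']$ on the right.

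John's theorem (John, 1948) states that every norm in dimension at most $w$ is within a factor $\sqrt w$ of a Euclidean norm. Applied modulo the kernel of $\nu_{t,i}$, it gives a positive semidefinite quadratic form $g$ with $\sqrt g\le\nu_{t,i}\le\sqrt{wg}$.

Let $\Pi_{t,i}$ be the orthogonal projection onto the span of the eigenvectors of $g$ with eigenvalue at most $\kappa_i^2$. Write $\Pi^\perp=\mathrm{Id}-\Pi$. Then $|\Pi^\perp_{t,i}|\lesssim1$, and

$$\nu_{t,i}(z)\lesssim\kappa_i|z|\ \text{ if }z=z\Pi_{t,i},\qquad |z\Pi_{t,i}^\perp|\lesssim\nu_{t,i}(z)/\kappa_i\ \text{ for all }z. \tag{7}$$

For $u\in\mathbb R^d$, put $\psi_{t,i}(u)=\nu_{t,i}(uX_t)$. This is nonincreasing in $i$ and, by (5), in $t$. Let $D(t,i)$ be the largest dimension of a subspace of $\mathbb R^d$ on which $\psi_{t,i}(u)\le\kappa_i|u|$. Then $D(t,i)$ lies between $0$ and $d$ and is nondecreasing in both arguments.

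*Step 3: assigning indices.* Cut $(0,L]$ into segments of length $n$, except that the last segment has length between $1$ and $n$. Assign index $1$ to time $0$. If a segment $(t,t']$ starts with index $i$, assign to $t'$ the index

$$i'=\begin{cases}i+1&\text{if the segment is last},\\ i+2&\text{if it is not last and }D(t',i+1)>D(t,i-1),\\ i&\text{otherwise.}\end{cases}$$

The quantity $D(t,i-1)$ never decreases along this sequence, and it strictly increases in the second case. That case therefore occurs at most $d$ times. So every segment starts with $1\le i\le2w+1$, and all indices used are in range.

*Step 4: approximate invariance.* We show that there is $\Delta\lesssim\rho/\theta^2$ such that, for every segment and every $z=z\Pi_{t,i}$,

$$\sum_x\big|zA_{(t,t']}(x)\,\Pi^\perp_{t',i'}\big|\le\Delta|z|. \tag{8}$$

Assume $|z|=1$. If $i'>i$, then (6) and (7) bound the left side by $O(\kappa_i/\kappa_{i'})=O(\rho)$.

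Suppose that $i'=i$. Then the segment has length $n$, it ends before $L$, and $D(t',i+1)=D(t,i-1)$. Let $U$ be a subspace of this dimension on which $\psi_{t,i-1}(u)\le\kappa_{i-1}|u|$. For $u\in\mathbb R^d$, let $u^\circ$ be a nearest point of $U$ in the norm $|\cdot|$. Then $|u^\circ|\le2|u|$, and

$$|u-u^\circ|\le2\big(\psi_{t',i+1}(u)/\kappa_{i+1}+\rho^2|u|\big). \tag{9}$$

To prove (9), let $u\notin U$. The span of $U$ and $u$ has dimension greater than $D(t',i+1)$, so it contains a vector $v$ with $\psi_{t',i+1}(v)>\kappa_{i+1}|v|$. This vector is not in $U$. After scaling, it is $u-u_0$ for some $u_0\in U$. Thus

$$\kappa_{i+1}|u-u_0|\le\psi_{t',i+1}(u)+\kappa_{i-1}\big(|u|+|u-u_0|\big).$$

Since $\kappa_{i-1}=\rho^2\kappa_{i+1}$ and $\rho^2\le1/2$, inequality (9) follows.

Now apply stability to the segment, with its single positions as the parts and with each column of $\Pi^\perp_{t',i}$ in place of $b$. This bounds the left side of (8) by

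$$C\sum_{s\in(t,t']}\ \sum_{y,y'}\big|v_yA_{(s,t']}(y')\,\Pi^\perp_{t',i}\big|,\qquad\text{where } v_y=zA_{(t,s-1]}(y)\,\bar A_s. \tag{10}$$

Fix $s$ and put $u_y=zA_{(t,s-1]}(y)\,Y_{s-1}$. By (1) and (4),

$$\sum_y|u_y|\lesssim1/\theta,\qquad \sum_y|v_y-u_yX_s|\lesssim\zeta/\theta^2 .$$

By (5), (6) and (7), we have $\sum_y\nu_{s,i+1}(v_y)\le\nu_{t,i}(z)\lesssim\kappa_i$. Therefore

$$\sum_y\psi_{t',i+1}(u_y)\le\sum_y\nu_{s,i+1}(u_yX_s)\lesssim\kappa_i+(T+1)^K\zeta/\theta^2\lesssim\kappa_i/\theta^2 .$$

Together with (9), this gives

$$\sum_y|v_y-u_y^\circ X_s|\lesssim\rho/\theta^2 .$$

By (1), replacing $v_y$ by $u_y^\circ X_s$ changes the inner sum in (10) by $O(\rho/\theta^2)$. For the replacement vectors, (7) and then (6) give

$$\sum_{y'}\big|u_y^\circ X_sA_{(s,t']}(y')\,\Pi^\perp_{t',i}\big|\lesssim\frac{\psi_{s,i-1}(u_y^\circ)}{\kappa_i}\le\frac{\psi_{t,i-1}(u_y^\circ)}{\kappa_i}\le\rho\,|u_y^\circ| .$$

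The sum of these bounds over $y$ is $O(\rho/\theta)$. There are $n$ choices of $s$, so (8) follows.

*Step 5: adding the errors.* Let $\Pi_0,\dots,\Pi_J$ be the projections assigned to the segment boundaries. For words $x^1,\dots,x^j$ on the first $j$ segments, put

$$z_j(x)=a\,\Pi_0A(x^1)\Pi_1\cdots A(x^j)\Pi_j,\qquad e_j=\sum_x|aA(x^1\cdots x^j)-z_j(x)| .$$

By (1), $\sum_x|z_j(x)|\le1+e_j$. By (1) and (8),

$$e_j\le e_{j-1}+\Delta(1+e_{j-1}).$$

For large $c_0$ we have $T\Delta\le1/2$, and hence $e_J\le2e_0+2T\Delta$.

By (7), $e_0\lesssim N_K(F)/\kappa_1$. At the final boundary, (7) gives $|z_J(x)b|\lesssim\rho|z_J(x)|$. Consequently

$$\|F\|_1\le e_J+\sum_x|z_J(x)b|\lesssim T\rho/\theta^2+N_K(F)/\kappa_1 .$$

Taking $c_0$ and then $c'$ large enough proves the lemma. ∎

### C.2 Induction on the Rank

We prove by downward induction on $d$ that there are constants $k_d,c_d$ such that, for every $0<\theta\le1/2$, inequality (2) holds with these constants on every nonempty interval $I$ with $\mathrm{sv}_d(\bar A_I)\ge\theta$.

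For $d=w+1$ the statement is vacuous, and we take $k_{w+1}=c_{w+1}=0$. The case $d=1$ implies Theorem 3. Indeed, a stochastic matrix with at most $w$ columns has $\mathrm{sv}_1\ge1/\sqrt w$, so the statement applies to every nonempty interval with $\theta/\sqrt w$ in place of $\theta$. The empty interval is trivial.

Assume the statement for $d+1$. Let $\mathrm{sv}_d(\bar A_I)\ge\theta$ and $|a|=|b|=1$. We may assume that $\|F\|_1>\theta$. Since $\|F\|_1\le1$, it suffices to find a set $S$ of constant size with $\|F_S\|_1\ge(\theta/T)^{O(1)}$.

*Selecting blocks.* Take $\zeta$ from Lemma 6, and cut $I$ into blocks from left to right. Each block $J$ is the shortest nonempty initial part of the remainder with $\mathrm{sv}_{d+1}(\bar A_J)\le\zeta$, or the whole remainder if there is no such part. Let $J^-$ be $J$ without its last position. Either $J^-$ is empty or $\mathrm{sv}_{d+1}(\bar A_{J^-})>\zeta$.

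Group each block into one position. The grouped automaton satisfies the hypotheses of Lemma 6. Since $\|F\|_1>\theta$, some union $S$ of at most $K$ blocks satisfies

$$\|F_S\|_1\ge\tfrac\theta2(\theta/T)^{c'}(T+1)^{-K}.$$

*Thinning a block.* Let $S\subseteq I$ be any set that contains a nonempty $J^-$ and satisfies $\|F_S\|_1\ge\lambda>0$. Put $\theta'=\min(\zeta,\lambda/(2w))$.

Fix the symbols $y$ in the positions of $S$ to the left of $J^-$, and the symbols $y'$ in those to its right. The restriction of $F_S$ has the form $a_yA_{J^-}b_{y'}$. By (1), $\sum_y|a_y|\le1$ and $\sum_{y'}|b_{y'}|\le w$. Apply the induction hypothesis on $J^-$ with parameter $\theta'$, and sum over $y,y'$:

$$\|F_S\|_1\le w\theta'+(T/\theta')^{c_{d+1}}\sum_{S'\subseteq J^-,\ |S'|\le k_{d+1}}\|F_{(S\setminus J^-)\cup S'}\|_1 .$$

Thus $J^-$ can be replaced by at most $k_{d+1}$ of its positions, leaving a marginal of norm at least

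$$\tfrac\lambda2\,(\theta'/T)^{c_{d+1}}(T+1)^{-k_{d+1}} .$$

If $\lambda\ge(\theta/T)^{O(1)}$, this new bound is also at least $(\theta/T)^{O(1)}$.

Thin the selected blocks one after another. There are at most $K$ of them, so the final marginal has norm at least $(\theta/T)^{c_d}$ for a constant $c_d$. It involves at most $k_d=K(k_{d+1}+1)$ positions. This completes the induction and the proof of Theorem 3. ∎

## D Proof of Theorem 2

The two structural alternatives exclude each other, and Theorem 1 gives learnability in the first.

Suppose the first alternative fails. For every $m$, the class then contains $Z_{p,m}$ for some prime $p\le w$. One prime occurs for infinitely many $m$. By minor-closure, $\mathcal G$ contains every $Z_{p,m}$ for this prime.

For $s\in\mathbb Z_p^m$, consider the graph with $\tau_t(q,\sigma)=q+s_t\sigma$ for $t\le m$ and $\tau_{m+1}(q,\sigma)=q$. It is a minor of $Z_{p,m+1}$. Following Kearns et al. (1994), start at state $0$ and emit $m$ uniform symbols. Then emit the current state with probability $1-\eta$, and a uniform symbol otherwise. The resulting distribution is

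$$P_s(x,y)=p^{-m}\big((1-\eta)\mathbf 1[y=\langle s,x\rangle]+\eta/p\big).$$

By Pinsker's inequality, a sufficiently small constant KL error implies

$$\|P_s-\widehat P\|_1\le(1-\eta)/8. \tag{11}$$

*Reduction from noisy parity.* Let $f(x)=\arg\max_y\widehat P(x,y)$. Each $x$ with $f(x)\ne\langle s,x\rangle$ contributes at least $(1-\eta)p^{-m}$ to the left side of (11). So $f$ errs on at most one eighth of the inputs. For uniform $x$ and the $j$-th unit vector $\mathbf e_j$, the difference $f(x+\mathbf e_j)-f(x)$ equals $s_j$ with probability at least $3/4$. Majority votes recover $s$.

*Statistical queries.* We use the orthogonality argument of Blum et al. (1994). Let $U$ be uniform on $\mathbb Z_p^{m+1}$, and let $\omega$ be a primitive $p$-th root of unity. The functions

$$\frac{P_s}{U}-1=(1-\eta)\sum_{j=1}^{p-1}\omega^{\,j(y-\langle s,x\rangle)}$$

are pairwise orthogonal in $L_2(U)$ and have squared norm at most $p$. By Bessel's inequality, the expectation of any query under $P_s$ differs from its expectation under $U$ by more than $\xi$ for at most $p/\xi^2$ secrets $s$.

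Let the oracle return the expectation under $U$ whenever that is a valid answer. Fix the learner's random bits. For all but $qp/\xi^2$ secrets, the learner sees the same answers and produces the same hypothesis. Distinct distributions $P_s$ are at least $1-\eta$ apart in $L_1$, so this hypothesis satisfies (11) for at most one secret. Averaging over the random bits, success probability $1/2$ requires $1+qp/\xi^2\ge p^m/2$. ∎
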